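# A Sharp Convergence Criterion for the Dürr–Ebenbauer Saddle Point Flow

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the projection-free vector field of Dürr and Ebenbauer for solvable convex programs with $C^2$ data whose objective has a positive definite Hessian. The primal part of a trajectory with positive initial multipliers converges to the solution if and only if the norm of the gradient of the Lagrangian is, at some time, at most an explicit growth constant. This threshold cannot be increased in general. It is infinite if the objective is superlinear or one constraint function is coercive, and convergence is then global. Along with the primal part, the multipliers converge whenever a saddle point exists. Analyticity, uniqueness of multipliers and constraint qualifications are not needed. The error of a convergent primal trajectory decays exponentially, exactly like $1/t$, or more slowly, according to whether the problem has a strictly complementary multiplier, only other multipliers, or none.**

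## I. INTRODUCTION

This paper concerns the convex program

$$\inf_{x\in\mathbb R^n} f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m, \tag{1}$$

and its Lagrangian

$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_i g_i(x). \tag{2}$$

The classical saddle point flow of Arrow, Hurwicz and Uzawa [2] keeps the multipliers nonnegative by a projection. Dürr and Ebenbauer [4] introduced the projection-free alternative

$$\dot x=-\nabla L(x,\lambda)-\nabla^2L(x,\lambda)^{-1}\sum_{i=1}^m\lambda_i g_i(x)\nabla g_i(x), \tag{3a}$$

$$\dot\lambda_i=\lambda_i g_i(x),\quad i=1,\dots,m, \tag{3b}$$

where derivatives of $L$ are taken in $x$. Their main result [4, Thm. 3] makes the following assumptions:

- $f$ and all $g_i$ are analytic and strictly convex, and $\nabla^2f>0$;
- every function $f(x)-c^\top x$ and every $g_i$ has a minimum;
- Slater's condition holds, and the saddle point is unique.

It states that each trajectory approaches one of finitely many connected components of equilibria. The saddle point is asymptotically stable and the other components are unstable. Convergence to a wrong component is not excluded, and is described in [4] as possible in pathological cases. Weakening the assumptions is posed there as a problem.

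Subsequent work has mainly modified the vector field. Variants for affine constraints and quadratic programs, including exponential stability results, appear in [5]. Flows that combine (3b) with a Hessian-free primal equation are shown to stabilize sets of saddle points in [6], [9]. A related mirror ascent flow is studied in [10] under strong convexity and linear independence of the active gradients. In discrete time, dual and ergodic primal convergence are known for the exponential multiplier method [14]. Last-iterate convergence of optimistic multiplicative weights, without uniqueness or strict complementarity, was recently proved in [11]. These results on convergence to saddle points presuppose that one exists.

We keep the system (3) unchanged. We assume only that the data are convex and $C^2$, that $\nabla^2f>0$, and that (1) has a solution. For trajectories with positive initial multipliers, the behavior is governed by

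$$\rho=\sup_{\mu\in\mathbb R^m_+}\ \liminf_{\|x\|\to\infty}\frac{L(x,\mu)}{\|x\|}. \tag{4}$$

Firstly, $x(t)$ converges to the solution if and only if $\|\nabla L\|\le\rho$ at some time (Theorem 1). This holds even if no Lagrange multiplier exists. If one exists, such a trajectory converges to a single saddle point. The assumptions of [4] imply $\rho=\infty$, so the pathological cases never occur.

Secondly, the criterion is sharp. We give an analytic, strictly feasible problem with $\rho=1$ that has divergent trajectories starting with $\|\nabla L\|$ arbitrarily close to $1$. We also show that $\nabla^2f>0$ cannot be weakened to $\nabla^2L>0$ for positive multipliers.

Finally, we classify the speed of the convergent trajectories (Theorem 2). A contrast between geometric and $1/t$ rates is known for entropic mirror methods near solutions that satisfy a second-order sufficient condition [3]. It also appears in the Łojasiewicz exponents $1/2$ and $3/4$ of Hadamard parametrizations [12]. For (3) we allow non-isolated multipliers, identify the leading term in the $1/t$ regime, and show that problems without multipliers form a third regime.

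Two ingredients are borrowed. The monotonicity of $\|\nabla L\|$ is from [4]. Relative entropy is the classical Lyapunov function for Lotka–Volterra systems [7], and its use to obtain convergence to a single point follows the standard argument for Bregman flows [1]. The main additional work is to control $x(t)$ when it is not confined by a bound on $\|\nabla L\|$ and the multipliers may be unbounded.

Section II fixes notation. Section III contains the theorems and their proofs, Section IV the examples, and Section V a summary.

## II. BACKGROUND

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$-norm, $\mathbf 1$ for the vector of ones, and $g=(g_1,\dots,g_m)^\top$. The nonnegative and positive orthants are $\mathbb R^m_+$ and $\mathbb R^m_{++}$. The letters $c,C$ denote positive constants. They may depend on the trajectory and change from line to line.

If $x^*$ is the unique solution of (1), we put

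$$\Lambda=\{\mu\in\mathbb R^m_+:\nabla L(x^*,\mu)=0,\ \mu^\top g(x^*)=0\}. \tag{5}$$

The set of saddle points of $L$ is $\{x^*\}\times\Lambda$, which may be empty [13, Thm. 28.3]. For $\mu\in\Lambda$ we have $L(x,\mu)\ge f(x^*)$ for all $x$. A multiplier $\mu\in\Lambda$ is *strictly complementary* if $\mu_i>0$ whenever $g_i(x^*)=0$. We also recall that a finite convex function with a nonempty bounded set of minimizers is bounded below by $c\|x\|-C$.

The relative entropy is

$$D(\mu,\lambda)=\sum_i\Big(\mu_i\ln\frac{\mu_i}{\lambda_i}-\mu_i+\lambda_i\Big). \tag{6}$$

It is defined for $\mu,\lambda\ge0$ such that $\lambda_i>0$ whenever $\mu_i>0$. A term with $\mu_i=0$ equals $\lambda_i$. From $\ln y\le2(\sqrt y-1)$ one obtains

$$D(\mu,\lambda)\ge\sum_i(\sqrt{\mu_i}-\sqrt{\lambda_i})^2,\qquad \|\lambda\|_1\le2\|\mu\|_1+2D(\mu,\lambda). \tag{7}$$

For fixed $\mu$, we have $D(\mu,\lambda)\to0$ if and only if $\lambda\to\mu$. A bound on $D(\mu,\lambda)$ keeps $\lambda_i$ away from zero whenever $\mu_i>0$.

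Under the assumptions below, the right-hand side of (3) is continuous on a neighborhood of $\mathbb R^n\times\mathbb R^m_+$. Hence maximal solutions exist, and those that stay in a compact subset of $\mathbb R^n\times\mathbb R^m_+$ are forward complete [8, Ch. II]. All statements apply to every maximal solution, so uniqueness of solutions is not needed. By (3b), each $\lambda_i$ is either always positive or always zero.

## III. MAIN RESULTS

The following assumptions hold throughout this section.

*Assumptions:*

(H1) $f,g_1,\dots,g_m\in C^2(\mathbb R^n)$ are convex, and $\nabla^2f(x)>0$ for all $x$.

(H2) Problem (1) has a solution $x^*$.

The solution is unique by (H1). Let $f^*=f(x^*)$ and $a_i=\nabla g_i(x^*)$. Choose $h>0$ such that $\nabla^2f\ge hI$ on the closed unit ball around $x^*$. Along a solution we abbreviate $\delta=x-x^*$, $r=\nabla L(x,\lambda)$, $H=\nabla^2L(x,\lambda)$ and

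$$G=f^*-L(x,\lambda)+r^\top\delta. \tag{8}$$

When $r=0$, the quantity $G$ is the dual optimality gap.

Lemma 1 provides comparison vectors that take the place of Lagrange multipliers, and Lemma 2 collects the basic identities. Lemma 3 establishes forward completeness and exponential decay of $r$. Lemma 4 shows that $G\to0$, which leads to Theorem 1. Lemma 5 then prepares the rates in Theorem 2.

**Lemma 1:** (i) For every $\epsilon>0$ there is $\mu\in\mathbb R^m_+$ with $L(x,\mu)\ge f^*-\epsilon$ for all $x$.

(ii) We have $\rho>0$. For every $\beta\in(0,\rho)$ there are $\mu\in\mathbb R^m_{++}$ and $C$ with $L(x,\mu)\ge\beta\|x-x^*\|-C$ for all $x$.

*Proof:* We use the usual quadratic penalty. Let $x_k$ minimize $f+\frac k2\sum_i\max(g_i,0)^2$ over the closed unit ball around $x^*$. The minimal value is at most $f^*$. Thus every cluster point of $(x_k)$ is feasible and optimal, and $x_k\to x^*$.

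For large $k$ the point $x_k$ is interior to the ball. Hence $\nabla L(x_k,\mu^k)=0$ with $\mu_i^k=k\max(g_i(x_k),0)$. So $x_k$ is the unique minimizer of $L(\cdot,\mu^k)$ on $\mathbb R^n$, and $L(x_k,\mu^k)\ge f(x_k)\to f^*$. This proves (i) and $\rho>0$.

Now choose $\mu'\ge0$ for which the lower limit in (4) exceeds $\beta$. Convexity gives $\sum_ig_i(x)\ge-C(1+\|x\|)$. The lower limit therefore still exceeds $\beta$ for $\mu=\mu'+\epsilon\mathbf 1$ with small $\epsilon>0$. This proves (ii). ■

**Lemma 2:** Along every solution in $\mathbb R^n\times\mathbb R^m_+$,

$$\dot r=-Hr, \tag{9}$$

$$G\ge\tfrac h2\min(\|\delta\|,1)^2-\lambda^\top g(x^*)\ge0, \tag{10}$$

$$\dot G=-\sum_i\lambda_ig_i(x)^2-r^\top H\delta. \tag{11}$$

Whenever $D(\mu,\lambda)$ is defined, we also have

$$\tfrac{d}{dt}D(\mu,\lambda)=-G+r^\top\delta+f^*-L(x,\mu). \tag{12}$$

*Proof:* Inserting (3) into $\dot r=H\dot x+\sum_i\dot\lambda_i\nabla g_i(x)$ gives (9). Differentiating (8) gives $\dot G=-g(x)^\top\dot\lambda+\dot r^\top\delta$, which is (11). Next,

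$$\tfrac d{dt}D(\mu,\lambda)=(\lambda-\mu)^\top g(x)=L(x,\lambda)-L(x,\mu),$$

which is (12). Finally, convexity gives $\nabla g_i(x)^\top\delta-g_i(x)\ge-g_i(x^*)$. Hence

$$G+\lambda^\top g(x^*)\ge f^*-f(x)+\nabla f(x)^\top\delta=\int_0^1u\,\delta^\top\nabla^2f(x^*+u\delta)\,\delta\,du.$$

Restricting the integral to $u\|\delta\|\le1$ yields (10). ■

A bound on $r$ and $\lambda$ does not bound $x$, because $L(\cdot,\lambda)$ may grow only linearly. To overcome this, we use the fact that the second term in (3a) is a descent direction for $\frac12\sum_i\lambda_ig_i(x)^2$.

**Lemma 3:** Let $\lambda(0)\in\mathbb R^m_{++}$ and $\|r(0)\|<\rho$. Then the solution is forward complete, and there are $C,\alpha>0$ such that

$$\|\lambda(t)\|_1+\int_0^t\|\delta\|\,d\tau\le C(1+t),\qquad\|r(t)\|\le Ce^{-\alpha t}. \tag{13}$$

In particular, $\int_0^\infty\|r\|\,\|\delta\|\,dt<\infty$.

*Proof:* *Step 1: An integral bound.* Let $[0,T)$ be the maximal interval of existence. By (9), $\|r\|\le R:=\|r(0)\|$. Fix $\beta\in(R,\rho)$ and take $\mu\in\mathbb R^m_{++}$ from Lemma 1(ii). Then (10) and (12) give $\frac d{dt}D(\mu,\lambda)\le C-(\beta-R)\|\delta\|$. Hence

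$$D(\mu,\lambda(t))+(\beta-R)\int_0^t\|\delta\|\,d\tau\le C(1+t). \tag{14}$$

With (7), this is the first bound in (13) on $[0,T)$.

*Step 2: Growth of the constraints along the solution.* Suppose $T<\infty$. In Steps 2 and 3, constants may depend on $T$. By (14), $\lambda$ stays in a compact subset of $\mathbb R^m_{++}$ and $\int_0^T\|\delta\|\,dt<\infty$. The gradients of $f$ and of all $g_j$ are monotone, so

$$\lambda_i(\nabla g_i(x)-a_i)^\top\delta\le(r-\nabla L(x^*,\lambda))^\top\delta\le C\|\delta\|.$$

Thus $\nabla g_i(x)^\top\delta\le C\|\delta\|$. For every unit vector $v$, convexity gives

$$a_i^\top\delta\le g_i(x)-g_i(x^*)\le\nabla g_i(x)^\top\delta,$$

$$\nabla g_i(x)^\top v\le g_i(x^*+v)-g_i(x)+\nabla g_i(x)^\top\delta.$$

Consequently, along the solution,

$$|g_i(x)|+\|\nabla g_i(x)\|\le C(1+\|\delta\|). \tag{15}$$

*Step 3: No finite escape.* Put $\Phi=\frac12\sum_i\lambda_ig_i(x)^2$ and $p=\sum_i\lambda_ig_i(x)\nabla g_i(x)$. By (15), $\|p\|\le C(1+\|\delta\|)\sqrt\Phi$ and

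$$\dot\Phi=-p^\top r-p^\top H^{-1}p+\tfrac12\sum_i\lambda_ig_i(x)^3\le C(1+\|\delta\|)(1+\Phi).$$

Since $\|\delta\|$ is integrable on $[0,T)$, Gronwall's inequality bounds $\Phi$. Therefore $g(x(t))$ is bounded. Using $G\ge0$, we obtain

$$\beta\|\delta\|-C\le L(x,\mu)=L(x,\lambda)+(\mu-\lambda)^\top g(x)\le f^*+R\|\delta\|+C.$$

As $\beta>R$, the solution is bounded on $[0,T)$. This contradicts $T<\infty$.

*Step 4: Decay of $r$.* Let $\int_0^t\|\delta\|\,d\tau\le C_0(1+t)$ for all $t$. The times in $[0,t]$ at which $\|\delta\|\le2C_0$ then have measure at least $(t-1)/2$. At these times $H\ge h_0I$ for a fixed $h_0>0$, by (H1). Hence (9) gives $\|r(t)\|\le Re^{-h_0(t-1)/2}$.

The last assertion follows from (13) by summing over unit intervals. ■

**Lemma 4:** Under the hypotheses of Lemma 3, $G(t)\to0$. In particular, $x(t)\to x^*$ and $\lambda(t)^\top g(x^*)\to0$.

*Proof:* Given $\epsilon>0$, take $\mu$ from Lemma 1(i). Integrating (12) and using Lemma 3 gives

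$$0\le D(\mu,\lambda(t))\le C+\epsilon t-\int_0^tG\,d\tau.$$

Thus $\liminf_{t\to\infty}G\le\epsilon$. Since $\epsilon$ is arbitrary, $\liminf_{t\to\infty} G=0$.

Whenever $G<h/2$, we have $\|\delta\|<1$ by (10), and so $\|H\|\le C(1+t)$ by (13). At such times (11) gives

$$\dot G\le k(t):=C(1+t)e^{-\alpha t}.$$

Let $0<\epsilon<h/4$, and choose $t_1$ with $G(t_1)<\epsilon$ and $\int_{t_1}^\infty k\,dt<\epsilon$. Then $G$ cannot reach $2\epsilon$ after $t_1$. Hence $G\to0$, and (10) gives the remaining claims. ■

We can now prove the main result.

**Theorem 1:** Assume (H1) and (H2), and let $\rho\in(0,\infty]$ be given by (4).

(i) A solution of (3) starting in $\mathbb R^n\times\mathbb R^m_{++}$ is forward complete with $x(t)\to x^*$ if and only if $\|\nabla L(x(t_0),\lambda(t_0))\|\le\rho$ for some $t_0\ge0$. If $\rho=\infty$, this holds for all such solutions.

(ii) Consider a solution that satisfies the conditions in (i). If $\Lambda\ne\emptyset$, it converges to a saddle point $(x^*,\bar\lambda)$, and $\bar\lambda_i>0$ whenever $\mu_i>0$ for some $\mu\in\Lambda$. If $\Lambda=\emptyset$, then $\|\lambda(t)\|\to\infty$.

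(iii) In $\mathbb R^n\times\mathbb R^m_+$, every saddle point is Lyapunov stable, and a unique saddle point is asymptotically stable. All other equilibria are unstable. The set of equilibria has at most $2^m$ connected components.

*Proof:* *Step 1: Part (i).* Suppose $\|r(t_0)\|\le\rho$. By (9), $\|r\|$ decreases strictly while it is nonzero. Since $\rho>0$, we have $\|r\|<\rho$ immediately after $t_0$. Lemmas 3 and 4 apply after a time shift.

Conversely, if $x(t)\to x^*$, then eventually $H\ge hI$. So $r\to0$ by (9), and $\|r\|\le\rho$ for large $t$.

*Step 2: Part (ii).* We have $x\to x^*$, $r\to0$ and $\lambda^\top g(x^*)\to0$. Hence every finite cluster point of $\lambda(t)$ lies in $\Lambda$. This settles the case $\Lambda=\emptyset$.

For $\mu\in\Lambda$, (12) gives $\frac d{dt}D(\mu,\lambda)\le\|r\|\,\|\delta\|$, and the right-hand side is integrable. Hence $D(\mu,\lambda(t))$ has a finite limit. By (7), $\lambda(t)$ is bounded, so it has a cluster point $\bar\lambda\in\Lambda$. For $\mu=\bar\lambda$ the limit must be zero, and thus $\lambda(t)\to\bar\lambda$. For any $\mu\in\Lambda$, boundedness of $D(\mu,\lambda(t))$ gives $\bar\lambda_i>0$ whenever $\mu_i>0$.

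*Step 3: Stability.* Let $\mu\in\Lambda$ and put

$$V=D(\mu,\lambda)+\frac{\|r\|^2}{4h^2}.$$

Near $(x^*,\mu)$ in $\mathbb R^n\times\mathbb R^m_+$, the function $V$ is continuous and vanishes only at $(x^*,\mu)$. For $\|\delta\|\le1$, Lemma 2 gives

$$\dot V\le-\frac h2\|\delta\|^2+\|r\|\,\|\delta\|-\frac{\|r\|^2}{2h}\le0.$$

This proves stability.

Along solutions that start near $(x^*,\mu)$, the vector $r$ decays exponentially by (9). Then $G$ is integrable by (12), and $\dot G$ is bounded by (11). Hence $G\to0$, and all cluster points are saddle points as in Step 2. A unique saddle point is therefore asymptotically stable.

*Step 4: The other equilibria.* The equilibria are the points with $r=0$ and $\lambda_ig_i(x)=0$ for all $i$. If such a point is not a saddle point, then $g_i(x)>0$ for some $i$. Thus $\dot\lambda_i\ge c\lambda_i$ on a bounded neighborhood, and every solution with $\lambda_i>0$ leaves this neighborhood.

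Finally, for $J\subseteq\{1,\dots,m\}$, consider the problem that retains only the constraints in $J$. Its saddle points, extended by zero multipliers, form a convex set of equilibria. Every equilibrium belongs to one of these $2^m$ sets, namely the one with $J=\{i:\lambda_i>0\}$. ■

Each of the following conditions implies $\rho=\infty$.

- Every function $f(x)-c^\top x$, $c\in\mathbb R^n$, has a minimum. Then $f(x)/\|x\|\to\infty$, and we take $\mu=0$ in (4).
- One constraint function $g_i$ is coercive, for instance strictly convex with a minimum. Then $g_i(x)\ge c\|x\|-C$, and we let $\mu_i\to\infty$ in (4).

Thus any one of the $m+1$ growth conditions imposed together in [4] suffices for global convergence. Also, appending the constraint $\|x\|^2-K^2\le0$ with $K\ge\|x^*\|$ makes $\rho$ infinite without changing the solution.

We turn to the speed of convergence. Suppose $\Lambda\ne\emptyset$, and fix a solution as in Theorem 1(ii). Partition the indices into

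$$P=\{i:\bar\lambda_i>0\},\quad N=\{i:g_i(x^*)<0\},\quad Z=\{i:\bar\lambda_i=g_i(x^*)=0\}.$$

By Theorem 1(ii), this partition does not depend on the solution. Moreover, $Z=\emptyset$ if and only if a strictly complementary multiplier exists.

Let $\bar H=\nabla^2L(x^*,\bar\lambda)$. Let $A$ be the matrix with rows $\sqrt{\bar\lambda_i}\,a_i^\top$, $i\in P$, with $A=0$ if $P=\emptyset$. No rank condition is imposed on $A$. Let $\sigma$ be the smallest positive eigenvalue of $A\bar H^{-1}A^\top$, with $\sigma=\infty$ if $A=0$.

Write $\langle u,v\rangle=u^\top\bar Hv$, and let $\Pi$ be the projection onto $\ker A$ that is orthogonal for this inner product. The vectors $b_i=\Pi\bar H^{-1}a_i$ satisfy

$$b_i\in\ker A,\qquad\langle b_i,v\rangle=a_i^\top v\quad\text{for all }v\in\ker A. \tag{16}$$

In particular, $b_i=0$ for $i\in P$. Finally, put

$$q=A\delta,\qquad s=\sum_{i\in Z}\lambda_i,\qquad\eta=\|r\|+\sum_{i\in N}\lambda_i.$$

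**Lemma 5:** In this situation the following hold, with all asymptotics taken as $t\to\infty$.

(i) There is $c>0$ with $\|\sum_{i\in Z}w_ib_i\|\ge c\|w\|_1$ for all $w\in\mathbb R^Z_+$.

(ii) We have

$$\delta=-\sum_{i\in Z}\lambda_ib_i+o(s)+O(\|q\|+\eta). \tag{17}$$

(iii) If $\varphi>0$ is $C^1$, $\eta+s^2=O(\varphi)$ and $\liminf\dot\varphi/\varphi>-\sigma$, then $q=O(\varphi)$.

*Proof:* (i) Suppose $\sum_Zw_ib_i=0$ for a nonzero $w\ge0$. By (16), $\sum_Zw_ia_i$ annihilates $\ker A$. Hence there are real numbers $w_i$, $i\in P$, with $\sum_{P\cup Z}w_ia_i=0$. Set $w_i=0$ on $N$. Then $\bar\lambda+\epsilon w\in\Lambda$ for small $\epsilon>0$, and this multiplier has a positive entry in $Z$. That contradicts Theorem 1(ii). The claim follows by compactness of the simplex.

(ii) Since $\nabla^2L$ is continuous and $\nabla L(x^*,\bar\lambda)=0$,

$$r=\bar H\delta+o(\|\delta\|)+\sum_i(\lambda_i-\bar\lambda_i)a_i.$$

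Applying $\Pi\bar H^{-1}$ gives

$$\Pi\delta=-\sum_{i\in Z}\lambda_ib_i+O(\eta)+o(\|\delta\|).$$

The matrix $A$ is injective on $\ker\Pi$, so $\delta-\Pi\delta=O(\|q\|)$. It follows that $\delta=O(s+\|q\|+\eta)$, and then (17) follows.

(iii) We may assume $A\ne0$. For $i\in P$ we have $g_i(x)=a_i^\top\delta+O(\|\delta\|^2)$ and $a_i^\top\delta=O(\|q\|)$. Therefore

$$\sum_{i\in P}\lambda_ig_i(x)\nabla g_i(x)=A^\top q+o(\|q\|)+O(\|\delta\|^2).$$

The corresponding sums over $Z$ and $N$ are $O(s\|\delta\|)$ and $O(\eta)$. By (17), $\|\delta\|^2+s\|\delta\|=O(s^2+\|q\|^2+\eta^2)$. Thus (3a) yields

$$\dot q=-A\bar H^{-1}A^\top q+o(\|q\|)+O(\eta+s^2). \tag{18}$$

Since $q$ lies in the range of $A$, we have $q^\top A\bar H^{-1}A^\top q\ge\sigma\|q\|^2$. For $\theta=\|q\|/\varphi$ and large $t$, (18) now gives $\frac d{dt}\theta^2\le-c\theta^2+C\theta$. Hence $\theta$ is bounded. ■

**Theorem 2:** Assume (H1) and (H2). Consider a solution of (3) starting in $\mathbb R^n\times\mathbb R^m_{++}$ with $\|\nabla L\|\le\rho$ at some time.

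(a) Suppose a strictly complementary multiplier exists. Then

$$\|x(t)-x^*\|+\|\lambda(t)-\bar\lambda\|=O(e^{-\gamma t})$$

for every $\gamma>0$ that is smaller than $\sigma$, than the least eigenvalue of $\bar H$, and than all $|g_i(x^*)|$ with $i\in N$.

(b) Suppose $\Lambda\neq\emptyset$, but no multiplier is strictly complementary. Then

$$x(t)=x^*+\xi/t+o(1/t),$$

where $\xi\ne0$ is the unique solution of

$$\min_v\ v^\top\bar Hv\quad\text{s.t. } a_i^\top v=0\ (i\in P),\quad a_i^\top v\le-1\ (i\in Z). \tag{19}$$

Moreover, $c/t\le\|\lambda(t)-\bar\lambda\|\le C/t$ for large $t$, and

$$|f(x(t))-f^*|+\sum_i\max(g_i(x(t)),0)=O(t^{-2}).$$

(c) Suppose $\Lambda=\emptyset$. Then $t\|x(t)-x^*\|\to\infty$ and $\int_0^\infty\|x(t)-x^*\|^2dt=\infty$.

*Proof:* *Step 1: Part (a).* Whenever $\Lambda\ne\emptyset$, we have $H\to\bar H$ and $\dot\lambda_i/\lambda_i\to g_i(x^*)$. With (9), this gives $\eta=O(e^{-\gamma t})$ for $\gamma$ as in (a).

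If $Z=\emptyset$, then $s=0$. Lemma 5(iii) with $\varphi=e^{-\gamma t}$ and (17) give $\delta=O(e^{-\gamma t})$. For $i\in P$, we integrate $\dot\lambda_i=O(\|\delta\|)$ over $[t,\infty)$. This proves (a).

*Step 2: Reduction to the indices in $Z$.* Let $Z\ne\emptyset$. Since $g_i(x(t))\to0$ for $i\in Z$, we have $\dot s/s\to0$. So $s$ decays more slowly than any exponential, and $\eta=o(s^2)$. Lemma 5(iii) with $\varphi=s^2$ and (17) yield

$$q=O(s^2),\qquad\delta=-\sum_{i\in Z}\lambda_ib_i+o(s). \tag{20}$$

Let $S=(\langle b_i,b_j\rangle)_{i,j\in Z}$ and $\lambda_Z=(\lambda_i)_{i\in Z}$. By (16) and (20),

$$g_i(x)=-(S\lambda_Z)_i+o(s),\quad i\in Z. \tag{21}$$

Lemma 5(i) now gives $\dot s=-\lambda_Z^\top S\lambda_Z+o(s^2)\le-cs^2$ for large $t$. Hence $s=O(1/t)$.

*Step 3: The leading term.* Put $\tau=\ln t$ and $w(\tau)=t\lambda_Z(t)$ for $t\ge1$. Then $w$ is positive and bounded, and (21) gives

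$$\frac{dw_i}{d\tau}=w_i\big(1-(Sw)_i+o(1)\big).$$

By Lemma 5(i) and Lemma 6 in the Appendix, $w(\tau)$ approaches the compact set $U$ of minimizers of $\frac12w^\top Sw-\mathbf 1^\top w$ on $\mathbb R^Z_+$. Each $u\in U$ satisfies

$$(Su)_i\ge1,\qquad u_i\big((Su)_i-1\big)=0,\qquad i\in Z.$$

Put $\xi=-\sum_Zu_ib_i$. By (16), $\xi\in\ker A$ and $a_i^\top\xi=-(Su)_i\le-1$ for $i\in Z$. So $\xi$ is nonzero and feasible for (19). Every feasible $v$ satisfies

$$\langle\xi,v-\xi\rangle=-\sum_{i\in Z}u_i(a_i^\top v+1)\ge0.$$

Thus $\xi$ is the unique solution of (19), and it does not depend on the choice of $u\in U$. Now (20) gives $t\delta(t)\to\xi$.

*Step 4: The remaining estimates in (b).* For $i\in P$, (20) gives $g_i(x)=O(\|q\|+\|\delta\|^2)=O(t^{-2})$. Integrating (3b) gives $\lambda_i-\bar\lambda_i=O(1/t)$. Together with the bounds on $s$ and $\eta$, this proves the upper bound on $\|\lambda-\bar\lambda\|$. The lower bound holds because $0\notin U$.

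For $i\in Z$ we have $tg_i(x)\to a_i^\top\xi\le-1$. The constraints in $Z\cup N$ therefore hold strictly for large $t$. Finally, since $\nabla L(x^*,\bar\lambda)=0$,

$$f(x)-f^*=L(x,\bar\lambda)-L(x^*,\bar\lambda)-\sum_{i\in P}\bar\lambda_ig_i(x)=O(t^{-2}).$$

*Step 5: Part (c).* If $\Lambda=\emptyset$, Farkas' lemma gives a vector $v$ with $\nabla f(x^*)^\top v=-1$ and $a_i^\top v\le0$ for all active constraints. The multipliers of inactive constraints tend to zero by (3b). Hence

$$v^\top r\le-1+o(1)+C\|\delta\|\,\|\lambda\|_1.$$

Since $r\to0$, it follows that $\|\delta\|\,\|\lambda\|_1\ge c$ for large $t$. On the other hand,

$$\tfrac d{dt}\|\lambda\|_1=\lambda^\top g(x)=f^*-f(x)+r^\top\delta-G\le C\|\delta\|.$$

As $\delta\to0$, we get $\|\lambda\|_1=o(t)$, and so $t\|\delta\|\to\infty$.

The last two estimates also give $\frac d{dt}\ln\|\lambda\|_1\le C\|\delta\|^2$ for large $t$. By Theorem 1(ii), $\|\lambda\|_1\to\infty$. Hence $\|\delta\|^2$ is not integrable. ■

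## IV. EXAMPLES

The first two examples show the limits of Theorem 1. The other two illustrate Theorem 2.

*Example 1 (the threshold $\rho$ is sharp).* On $\mathbb R^2$, let

$$f(x)=\sqrt{1+\|x\|^2},\qquad g(x)=x_1-1.$$

The data are analytic and satisfy (H1), (H2) and Slater's condition. The unique saddle point is $x=0$, $\lambda=0$. The lower limit in (4) equals $1-\mu$, so $\rho=1$. We claim that, for every $\epsilon\in(0,1]$, there is a nonempty open set of initial points with $\|\nabla L\|<1+\epsilon$ from which $\|x(t)\|\to\infty$.

Write $f=f(x)$, $e_1=(1,0)^\top$ and $u=(1-x_1)f$. Since $(\nabla^2f)^{-1}=f\,(I+xx^\top)$, system (3) becomes

$$\dot x=-x/f-\lambda e_1+\lambda u\,(e_1+x_1x),\qquad\dot\lambda=-\lambda u/f.$$

For $K\ge2$, consider the region

$$\Omega=\{f\ge K,\ \tfrac14\le u\le1,\ \tfrac\epsilon2\le\lambda\le\epsilon\}.$$

On $\Omega$ we have $x_1=1+O(1/f)$. With absolute constants in the error terms, this gives

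$$\dot x_1=\lambda(2u-1)+O(1/f),\qquad\dot f/f=\lambda u+O(1/f),$$

$$\dot u=-f\dot x_1+u\dot f/f=-\lambda(2u-1)f+O(1).$$

Take $K>40/\epsilon$ so large that, on $\Omega$, we have $\dot u>0$ at $u=\frac14$, $\dot u<0$ at $u=1$, and $\epsilon/10\le\dot f/f\le2\epsilon$.

Start with $f>K$, $\frac14<u<1$ and $\frac34\epsilon<\lambda<\epsilon$. Then $\|\nabla L\|\le\|x\|/f+\lambda<1+\epsilon$. While the solution is in $\Omega$, we have $f\ge Ke^{\epsilon t/10}$. So $\lambda$ decreases by at most $\int\epsilon/f\,dt\le10/K<\epsilon/4$. The solution therefore never leaves $\Omega$, exists for all times, and satisfies $\|x(t)\|\to\infty$.

*Example 2 (the condition $\nabla^2f>0$).* On $\mathbb R$, let $f(x)=x/4$ and $g(x)=x^2-1$. The unique saddle point is $(-1,\frac18)$. We have $\rho=\infty$, and $\nabla^2L=2\lambda>0$ for $\lambda>0$. System (3) reads

$$\dot x=-\tfrac14-2\lambda x+x(1-x^2),\qquad\dot\lambda=\lambda(x^2-1).$$

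On the rectangle $[\frac12,\frac9{10}]\times(0,\frac1{10}]$ we have $\dot\lambda<0$. Also $\dot x>0$ on its left edge and $\dot x<0$ on its right edge. The rectangle is thus forward invariant, and its solutions stay away from the saddle point.

*Example 3 (the test problem of [4]).* Let $f(x)=(x_1-1)^2+(x_2-2)^2$ and

$$g_1(x)=(x_1-1)^2+x_2^2-2,\qquad g_2(x)=(x_1+1)^2+x_2^2-2.$$

Here $\rho=\infty$, $x^*=(0,1)^\top$, $a_1=(-2,2)^\top$, $a_2=(2,2)^\top$ and $\Lambda=\{(0,1)^\top\}$. Both constraints are active, so $Z=\{1\}$ and $P=\{2\}$. With $\bar H=4I$, Theorem 2(b) shows that every solution with positive initial multipliers satisfies

$$x(t)=\begin{pmatrix}0\\1\end{pmatrix}+\frac1{4t}\begin{pmatrix}1\\-1\end{pmatrix}+o(1/t).$$

*Example 4 (no multiplier).* On $\mathbb R$, let $f(x)=\frac12(x-1)^2$ and $g(x)=x^2$. Then $x^*=0$, $\rho=\infty$ and $\Lambda=\emptyset$. For $\lambda(0)>0$, Theorem 1 gives $x\to0$ and $\lambda\to\infty$. Since $r=(1+2\lambda)x-1\to0$, we get $\lambda x\to\frac12$. Hence $\frac d{dt}\lambda^2=2\lambda^2x^2\to\frac12$, and $x(t)\sim(2t)^{-1/2}$. So the exponent $2$ in the divergent integral of Theorem 2(c) cannot be increased.

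## V. SUMMARY AND FUTURE WORK

For solvable convex programs with $C^2$ data and $\nabla^2f>0$, we characterized the trajectories of (3) with positive multipliers whose primal part converges to the solution. They are those along which $\|\nabla L\|\le\rho$ at some time. Such a trajectory converges to a saddle point whenever one exists, and the multiplier set determines its rate regime. Under the hypotheses of [4], and under much weaker ones, convergence is global.

When $\rho$ is finite, global convergence can fail, and we do not know for exactly which problems it holds. In particular, the case of a Lipschitz objective with affine constraints that define a bounded polyhedron remains open.

## VI. APPENDIX

### A. A perturbed Lotka–Volterra system

**Lemma 6:** Let $S\in\mathbb R^{k\times k}$ be symmetric and positive semidefinite, with $w^\top Sw>0$ for all nonzero $w\in\mathbb R^k_+$. Let $U$ be the set of minimizers of $Q(w)=\frac12w^\top Sw-\mathbf 1^\top w$ on $\mathbb R^k_+$. Suppose $w:[0,\infty)\to\mathbb R^k_{++}$ is bounded, $C^1$, and satisfies

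$$\frac{dw_i}{d\tau}=w_i\big(1-(Sw)_i+\epsilon_i(\tau)\big),\qquad\epsilon(\tau)\to0.$$

Then $U$ is nonempty and compact, and $\operatorname{dist}(w(\tau),U)\to0$.

*Proof:* The function $Q$ is coercive on $\mathbb R^k_+$, so $U$ is nonempty and compact. Let $Q^*$ be the minimal value, and put $E(w)=\min_{u\in U}D(u,w)$. This function is continuous on $\mathbb R^k_{++}$. For $u\in U$, convexity of $Q$ gives

$$\frac d{d\tau}D(u,w)=(w-u)^\top\big(\epsilon-\nabla Q(w)\big)\le Q^*-Q(w)+C\|\epsilon\|,$$

with $C$ independent of $u$. Choosing $u$ optimal at time $\tau_1$, we obtain for $\tau_2\ge\tau_1$

$$E(w(\tau_2))-E(w(\tau_1))\le\int_{\tau_1}^{\tau_2}\big(Q^*-Q(w)+C\|\epsilon\|\big)\,d\tau. \tag{22}$$

Fix $\theta>0$. There is $\kappa>0$ such that $E(w)\ge\theta$ implies $Q(w)-Q^*\ge2\kappa$. Otherwise, a minimizing sequence $w^j$ with $E(w^j)\ge\theta$ would have a subsequence converging to some $u\in U$. Along it, $E(w^j)\le D(u,w^j)\to0$, a contradiction.

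For large $\tau$ we have $C\|\epsilon\|\le\kappa$. By (22), $E(w(\tau))$ then decreases at rate at least $\kappa$ on every interval on which it is at least $\theta$. It therefore enters $[0,\theta]$ and remains there. Since $\theta$ is arbitrary, $E(w(\tau))\to0$, and (7) gives the claim. ■
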